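# Distributed Generalized Nash Equilibrium Seeking in Strongly Monotone Games Without Weak Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the continuous-time distributed projected algorithm of Lu, Jing, and Wang for generalized Nash equilibrium seeking. The games have compact convex action sets and admit Lagrange multipliers. The pseudo-gradient is $\mu$-strongly monotone, and each player's gradient is $\gamma$-Lipschitz in the opponents' actions but only continuous in its own. For $n$ players, the known convergence theorem requires $\gamma<2\sqrt{\mu/n}$. We prove that the unchanged algorithm converges for every $\gamma$. With one term of the multiplier update replaced, it also handles separable convex shared constraints known to all players, unbalanced switching digraphs that are uniformly jointly strongly connected, and constant gains below an explicit bound. With such a gain, the squared distance to the equilibrium and the constraint violation are both $o(1/t)$, without averaging or an error bound. For these dynamics neither exponent can be improved, even with quadratic costs and Slater's condition. If, in addition, the action sets are polytopes and all gradients are Lipschitz, the modified algorithm converges exponentially.**

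***Index Terms*—Consensus, convergence rate, distributed algorithm, gap function, generalized Nash equilibrium (GNE).**

## I. Introduction

When players compete for shared resources, the choices open to each of them depend on what the others do, and the appropriate solution concept is the GNE [2]. In a network, a player observes only its neighbors. It must therefore estimate the remaining actions, for instance by leader-following consensus [3].

In [1], Lu, Jing, and Wang combined such an estimator with projected primal-dual dynamics. Their distributed gradient-based projected (DGP) algorithm treats private convex inequalities and a shared linear equation. It needs no Lipschitz continuity of a player's gradient in that player's own action. However, its convergence theorem assumes the weak-coupling condition $\gamma<2\sqrt{\mu/n}$, a fixed undirected graph, and a nonincreasing square-integrable gain. The rate stated there is $O(1/\ln t)$ for a weighted time average of the squared error.

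Later algorithms avoid weak coupling when the whole pseudo-gradient is Lipschitz. In [4] and [5], operator splitting was applied to affine shared constraints. Separable nonlinear constraints were treated in continuous time in [6] and in discrete time in [7]. These four works use fixed undirected graphs. Time-varying networks were considered for aggregative games in [8], and merely monotone games were treated by regularization in [9]. In [10], a proximal method was analyzed for non-Lipschitz games without shared constraints.

Less is known about rates under shared constraints. In [11] and [12], linear rates were obtained for classes of affine constraints. The closest rate result for nonlinear constraints that we know is [13]. There, a discrete-time distributed algorithm attains $O(1/t)$ for the squared distance, given Lipschitz data, an error bound for the feasible set, and a fixed undirected graph. Directed and time-varying graphs are left there for future work. Prescribed-time designs such as [14] pursue a different goal. We keep the consensus protocol linear and all gains bounded, since unbounded gains can change a continuous-time rate by rescaling time.

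This paper makes three contributions.

1) We remove the weak-coupling condition from [1, Th. 1] without changing the algorithm or adding smoothness. The graph may be switching and weight-balanced, and the gain need only be bounded, nonintegrable, and cube-integrable (Theorem 1).
2) After one term is replaced, the algorithm converges globally on unbalanced switching digraphs, with separable nonlinear shared constraints and a small constant gain. The squared error and the constraint violation are then $o(1/t)$. Unlike [13], this needs no own-action Lipschitz constant, no error bound, and no symmetry of the graph. On the other hand, [13] works in discrete time and allows nonseparable constraints. For polytopic action sets and Lipschitz gradients, our rate is exponential (Theorem 2).
3) We show that the exponent in $o(1/t)$ is exact for these dynamics, for both error measures (Theorem 3).

The main tool is a gap function that integrates the pseudo-gradient along a short segment and evaluates the constraint residual at the far end. It builds on Fukushima's regularized gap function [15], the regularized Nikaido–Isoda function [16], and Rockafellar's augmented Lagrangian [17]. Weighting energies by powers of time is a classical device for gradient flows [18].

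Section II describes the problem and the algorithms. Section III states the results and proves the upper bounds. Section IV gives examples, including the lower bound, and Section V concludes.

## II. Preliminaries

### A. Notations

Norms are Euclidean, and $[\cdot]^+$ is the componentwise positive part. The columns of $\nabla G$ are the gradients of the components of $G$. For a family of vectors $\xi=(\xi_1,\dots,\xi_n)$, let $\operatorname{osc}\xi=\max_{i,k}\|\xi_i-\xi_k\|$. Convolution on $[0,\infty)$ is denoted by $*$. The letters $C$ and $c$ denote positive constants that may change from line to line and may depend on the solution, but not on time.

The projection onto a closed convex set $S$ is characterized by
$$(\xi-P_S(\xi))^T(P_S(\xi)-u)\ge0\quad\text{for all }u\in S.\tag{1}$$

We write $D^-F(s)=\limsup_{\epsilon\downarrow0}(F(s)-F(s-\epsilon))/\epsilon$. If $F$ is continuous and $D^-F$ is everywhere bounded above by a continuous function, then that inequality may be integrated. If, moreover, $F\ge0$ and the upper bound is integrable on $[0,\infty)$, then $F$ has a finite limit.

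### B. Problem Formulation

There are $n\ge2$ players. Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^m$ to minimize $J_i(x_i,x_{-i})$, subject to a vector of private constraints $g_i(x_i)\le0$. The shared constraints are described by the vector $h(x)=\sum_ih_i(x_i)$. Some components of $h$ must vanish, and the others must be nonpositive. The setting of [1] is the single equation given by $h_i(x_i)=d/n-c_i^Tx_i$.

Let $\Omega=\prod_i\Omega_i$, let $\chi\subset\Omega$ be the feasible set, and put
$$\Psi=(\nabla_{x_1}J_1,\dots,\nabla_{x_n}J_n),\qquad G=(h,g_1,\dots,g_n).$$
Multipliers $\lambda=(y,\omega_1,\dots,\omega_n)$ lie in the cone $\mathcal K$ whose equality components are free and whose inequality components are nonnegative. Its factor corresponding to $y$ is $\mathcal K_0$. Thus $\|P_{\mathcal K}(G(x))\|$ is the constraint violation at $x$. The Karush–Kuhn–Tucker (KKT) system is
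$$\begin{gathered}x^*\in\chi,\qquad\lambda^*\in\mathcal K,\qquad\lambda^{*T}G(x^*)=0,\\(\Psi(x^*)+\nabla G(x^*)\lambda^*)^T(u-x^*)\ge0\quad\text{for all }u\in\Omega.\end{gathered}\tag{2}$$

*Assumption 1:* Each $\Omega_i$ is nonempty, compact, and convex. The functions $J_i(\cdot,x_{-i})$ and the components of $g_i$ and $h_i$ are convex and differentiable. The equality components of $h_i$ are affine. System (2) has a solution.

Solvability of (2) is also presupposed in the statement of [1, Th. 1]. Slater's condition is sufficient for it under the other assumptions.

*Assumption 2:* There are constants $\mu\in(0,1]$ and $\gamma\ge0$ such that:

1) $(\Psi(x)-\Psi(u))^T(x-u)\ge\mu\|x-u\|^2$ for all $x,u\in\Omega$;
2) $\nabla_{x_i}J_i(x_i,\cdot)$ is $\gamma$-Lipschitz on $\mathbb R^{(n-1)m}$ for all $i$ and $x_i\in\Omega_i$.

Taking $\mu\le1$ loses no generality, and no relation between $\gamma$ and $\mu$ is imposed. Differentiable convex functions are $C^1$, so $\Psi$ and $\nabla G$ are continuous on $\Omega$. By convexity, (2) implies $\Psi(x^*)^T(u-x^*)\ge0$ for $u\in\chi$. Hence $x^*$ is unique and is a GNE, namely the variational one [2]. Its multipliers form a closed convex set $\Lambda^*$, which may be unbounded.

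Player $i$ receives data from player $k$ with weight $a_{ik}(t)\ge0$.

*Assumption 3:* The weights are bounded and piecewise continuous. There are $T_0,a_0>0$ such that, for every $t\ge0$, the edges $k\to i$ with $\int_t^{t+T_0}a_{ik}\ge a_0$ form a strongly connected digraph.

Let $\mathcal L(t)$ be the Laplacian, and let $\mathcal L^j(t)$ be $\mathcal L(t)$ with row $j$ set to zero. The graph is weight-balanced if $\mathbf 1^T\mathcal L(t)=0$ for all $t$.

Moreau [19, Th. 1] proved uniform exponential consensus for bounded, piecewise continuous Laplacians whenever one fixed node reaches every node in all the integrated graphs. For $\mathcal L^j$, node $j$ has this property. This gives the following lemma, which extends to vector-valued $\xi_i$ by taking inner products with unit vectors.

*Lemma 1 [19]:* Under Assumption 3, there are $C_0\ge1$ and $\varrho>0$ such that the transition matrix $\Phi$ of each of $-\mathcal L,-\mathcal L^1,\dots,-\mathcal L^n$ is row-stochastic and satisfies
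$$\operatorname{osc}(\Phi(t,t')\xi)\le\psi(t-t')\operatorname{osc}\xi\quad(t\ge t'),\qquad\psi(t):=C_0e^{-2\varrho t}.\tag{3}$$

*Problem 1:* As in [1], player $i$ knows $J_i$, $\Omega_i$, $g_i$, and $h$, and communicates only with its neighbors. Steer the actions to $x^*$ and determine how fast they approach it.

### C. Distributed Algorithms for Searching GNE

Let $x_{ij}$ be player $i$'s estimate of $x_j$, with $x_{ii}=x_i$. Put $\mathbf x_i=(x_{i1},\dots,x_{in})$ and $\hat y_i=P_{\mathcal K_0}(y_i+h(\mathbf x_i))$. Consider
$$\begin{cases}\dot x_i=\alpha_t\Big(P_{\Omega_i}\big[x_i-\nabla_{x_i}J_i(\mathbf x_i)-\nabla h_i(x_i)\hat y_i-\nabla g_i(x_i)[\omega_i+g_i(x_i)]^+\big]-x_i\Big)\\[2pt]\dot x_{ij}=\sum_ka_{ik}(t)(x_{kj}-x_{ij}),\quad j\ne i\\[2pt]\dot y_i=\sum_ka_{ik}(t)(y_k-y_i)+\frac{\alpha_t}2\phi_i\\[2pt]\dot\omega_i=\frac{\alpha_t}2\big([\omega_i+g_i(x_i)]^+-\omega_i\big)\end{cases}\tag{4}$$
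with one of the two rules
$$\text{(A)}\quad\phi_i=n\,h_i(x_i),\qquad\qquad\text{(B)}\quad\phi_i=\hat y_i-y_i.$$
Rule (A) is used only when all shared constraints are equations. In the setting of [1], it gives exactly the DGP algorithm [1, eq. (6)]. Rule (B) reuses a quantity that player $i$ already computes, so it requires no additional message.

The initial values satisfy $x_i(0)\in\Omega_i$, $y_i(0)\in\mathcal K_0$, and $\omega_i(0)\ge0$, and are otherwise arbitrary. Throughout, $\alpha_t$ is continuous, positive, and bounded, and
$$s(t):=\int_0^t\alpha_{t'}\,dt'\to\infty.$$

*Remark 1:* By variation of constants, $x_i(t)$ is an average of points of $\Omega_i$, so it stays in $\Omega_i$. Likewise, $\omega_i(t)\ge0$ and $y_i(t)\in\mathcal K_0$, because the transition matrices involved are nonnegative. Solutions exist by Carathéodory's theorem. They are global, because the estimates stay bounded and the multiplier equations have linear growth. We do not assume uniqueness, and the results hold for every solution.

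## III. Main Results

We say that a solution of (4) *converges* if there is $(y^*,\omega_1^*,\dots,\omega_n^*)\in\Lambda^*$ such that $\mathbf x_i\to x^*$, $y_i\to y^*$, and $\omega_i\to\omega_i^*$ for all $i$. Its error is
$$\operatorname{Err}(t)=\max_i\|\mathbf x_i(t)-x^*\|^2+\|P_{\mathcal K}(G(x(t)))\|.$$

*Theorem 1:* Let Assumptions 1–3 hold. Suppose that the shared constraints are equations and that the graph is weight-balanced. If $\int_0^\infty\alpha_t^3dt<\infty$, then every solution of (4) with rule (A) converges. If also $\int_0^\infty s(t)^2\alpha_t^3dt<\infty$, then $\operatorname{Err}(t)=o(1/s(t))$.

A bounded square-integrable gain is cube-integrable, so Theorem 1 contains [1, Th. 1].

Let $\ell$ be a Lipschitz constant of $h$ on the set of points within distance $1+\operatorname{diam}\Omega$ of $\Omega$. Define
$$\Gamma=\max\{1,\sqrt n\,\gamma\},\quad H=\Gamma+3\ell(1+\sqrt n\,\ell),\quad\kappa=\frac{C_0}\varrho,\quad\alpha^*=\frac\mu{16\kappa\Gamma H}.\tag{5}$$

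*Theorem 2:* Let Assumptions 1–3 hold, and let $\alpha_t\le\alpha^*$ for all large $t$. Then every solution of (4) with rule (B) has the following properties.

1) It converges, and $\operatorname{Err}(t)=o(1/s(t))$. In particular, a constant gain gives $\operatorname{Err}(t)=o(1/t)$.
2) If every $\Omega_i$ is a polytope and $\Psi$ and $\nabla G$ are Lipschitz on $\Omega$, then $\operatorname{Err}(t)\le Ce^{-cs(t)}$ for some $C,c>0$.

*Theorem 3:* For every $\varepsilon>0$ and $n\ge2$, there is a game satisfying Assumptions 1 and 2, with quadratic costs, affine $g_i$ and $h$, and a Slater point, that has the following property. From a suitable initial state, under either rule and for every graph and gain,
$$\min\big\{\|x(t)-x^*\|^2,\ \|P_{\mathcal K}(G(x(t)))\|\big\}\ge c\,s(t)^{-1-\varepsilon}\quad\text{whenever }s(t)\ge1.$$

Theorem 3 is proved in Section IV. Assumptions 1 and 2 are in force in the lemmas below. For $\xi,\xi'\in\Omega$, define the line integral
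$$I(\xi,\xi')=\int_0^1\Psi(\xi+a(\xi'-\xi))^T(\xi'-\xi)\,da.$$
Although $\Psi$ need not be Lipschitz, its circulation is controlled by area.

*Lemma 2:* For every triangle with vertices $\xi,\xi',\xi''\in\Omega$,
$$|I(\xi,\xi')+I(\xi',\xi'')+I(\xi'',\xi)|\le2\Gamma\operatorname{area}(\xi,\xi',\xi'').$$

*Proof:* Only the component of $\Psi$ parallel to the affine hull of $\Omega$ matters. Restricting each player to the affine hull of $\Omega_i$, we may assume that $\Omega$ has interior points. By continuity, we may also assume that the triangle lies in the interior.

Mollify $\Psi$ near the triangle. The $i$th block of the mollified field is an average of gradients in $x_i$, so the diagonal blocks of its Jacobian are symmetric. Each block row of the off-diagonal part has norm at most $\gamma$, so that part has norm at most $\Gamma$. Hence the Jacobian minus its transpose has norm at most $2\Gamma$. Stokes' theorem gives the bound for the mollified field, and uniform convergence gives it for $\Psi$. ∎

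For $(x,\lambda)\in\Omega\times\mathcal K$, put
$$p=P_{\mathcal K}(\lambda+G(x)),\quad\theta=p-\lambda,\quad A=\tfrac12\|p\|^2-\tfrac12\|\lambda\|^2,\quad f=\Psi(x)+\nabla G(x)p.$$
Thus $\theta_k=G_k(x)$ for an equation and $\theta_k=\max\{G_k(x),-\lambda_k\}$ for an inequality. The function $A$ is $C^1$, convex in $x$, and concave in $\lambda$, with $\nabla_xA=\nabla G(x)p$ and $\nabla_\lambda A=\theta$. In particular, $f(\cdot,\lambda)$ is $\mu$-strongly monotone. Inspecting components gives
$$\|P_{\mathcal K}(G(x))\|\le\|\theta\|,\qquad A(x^*,\lambda)\le0=A(x^*,\lambda^*)\quad(\lambda^*\in\Lambda^*).\tag{6}$$
A pair $(x,\lambda)$ solves (2) exactly when $\theta=0$ and $f^T(u-x)\ge0$ for all $u\in\Omega$.

Let $I_\lambda(\xi,\xi')=I(\xi,\xi')+A(\xi',\lambda)-A(\xi,\lambda)$, which is the line integral of $f(\cdot,\lambda)$. Fix $\sigma=\mu/(4\Gamma^2)\le1/4$, and define
$$V(x,\lambda)=\max_{w\in\Omega-x}\Big\{\frac1\sigma I_\lambda(x+\sigma w,x)-\frac12\|w\|^2+\frac14\|\theta(x+\sigma w,\lambda)\|^2\Big\},\tag{7}$$
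$$U(x,\lambda)=-I(x^*,x)-A(x,\lambda),\qquad R(\lambda)=\operatorname{dist}^2(\lambda,\Lambda^*).$$
These functions are continuous. They serve only in the analysis, and the maximizer in (7) need not be unique.

*Lemma 3:* For $(x,\lambda)\in\Omega\times\mathcal K$ and $\lambda^*\in\Lambda^*$,
$$\|\theta\|^2\le4V,\qquad-U\le\frac2\mu V,\qquad\theta^T(\lambda-\lambda^*)\le-U-\frac\mu2\|x-x^*\|^2.\tag{8}$$
If $V(x,\lambda)=0$, then $(x,\lambda)$ solves (2).

*Proof:* The choice $w=0$ gives the first inequality.

For $\xi\in\Omega$, the function $\varphi(a)=I_\lambda(x,x+a(\xi-x))$ vanishes at $0$ and is strongly convex on $[0,1]$ with modulus $\mu\|\xi-x\|^2$. Hence
$$\varphi(a)\le a\varphi(1)-\tfrac\mu2a(1-a)\|\xi-x\|^2.$$
Taking $a=\sigma\mu/2\le1/2$ and $w=\frac\mu2(\xi-x)$ in (7), we obtain
$$I_\lambda(\xi,x)\le\frac2\mu V.\tag{9}$$
Since $-U=I_\lambda(x^*,x)+A(x^*,\lambda)$, the second inequality follows from (6) and (9).

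Concavity in $\lambda$ gives
$$\theta^T(\lambda-\lambda^*)\le A(x,\lambda)-A(x,\lambda^*)=-U-I_{\lambda^*}(x^*,x).$$
By (2) and strong monotonicity, $I_{\lambda^*}(x^*,x)\ge\frac\mu2\|x-x^*\|^2$. This proves the third inequality.

If $V=0$, then $\theta=0$. Taking $\xi=x+\epsilon(u-x)$ in (9) and letting $\epsilon\downarrow0$ gives $f^T(u-x)\ge0$ for all $u\in\Omega$. ∎

In the time variable $s$, algorithm (4) will be reduced to the perturbed system
$$x'=v:=P_\Omega(x-f(x,\lambda)-\delta)-x,\qquad\lambda'=\tfrac12(\theta(x,\lambda)+\eta).\tag{10}$$
Lemmas 4–6 concern any $C^1$ solution of (10) in $\Omega\times\mathcal K$ with continuous perturbations $\delta$ and $\eta$. Write
$$\Delta^2=\|\delta\|^2+\|\eta\|^2,\qquad\nu=-f-\delta-v,\qquad b=\nu^Tv.$$

*Lemma 4:* For every $s>0$ and $\beta\in[0,\mu/4]$,
$$D^-V\le-\frac\mu4\|v\|^2+\frac{\Delta^2}\sigma-\frac\beta2\Big(V+b-\frac13\|\theta\|^2\Big).\tag{11}$$

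*Proof:* Fix $s$ and a maximizer $w$ in (7). Put $z=x+\sigma w$ and $r=v-w$. A subscript $z$ denotes evaluation at $(z,\lambda)$. Let
$$q=\frac{p_z-p}\sigma=\frac{\theta_z-\theta}\sigma,\qquad M=\frac{(f_z-f)^Tw}\sigma,\qquad N=-(f+w)^Tw.$$

*Step 1: A competitor at an earlier time.* For small $\epsilon>0$, the point
$$u_\epsilon=x+w+\epsilon\big[(1/\sigma-1)r-(1-\beta)w\big]$$
is a convex combination of $x+w$, $x+v$, and $x$, so it lies in $\Omega$. Put $x_\epsilon=x(s-\epsilon)$. Then $w_\epsilon=u_\epsilon-x_\epsilon$ is admissible in (7) at time $s-\epsilon$. With $z_\epsilon=x_\epsilon+\sigma w_\epsilon\in\Omega$, we have
$$w_\epsilon=w+\epsilon(r/\sigma+\beta w)+o(\epsilon),\qquad z_\epsilon=z-\epsilon(1-\sigma\beta)w+o(\epsilon).$$

Since $v=w+r$, the triangle $(z,x,x_\epsilon)$ has area at most $\frac12\epsilon\sigma\|w\|\|r\|+o(\epsilon)$. The triangle $(z,x_\epsilon,z_\epsilon)$ has area $o(\epsilon)$. Applying Lemma 2 to both gives
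$$I(z,x)-I(z_\epsilon,x_\epsilon)\le\epsilon\big[\Psi(x)^Tv-(1-\sigma\beta)\Psi(z)^Tw+\sigma\Gamma\|w\|\|r\|\big]+o(\epsilon).$$

A one-sided derivative of a maximum of two functions equals that of a branch attaining the maximum. Therefore
$$\theta_z-\theta(z_\epsilon,\lambda(s-\epsilon))=\epsilon\big[(1-\sigma\beta)\hat q-E\lambda'\big]+o(\epsilon),\qquad\hat q:=(\mathrm{Id}-E)\nabla G(z)^Tw.$$
Here $E$ is diagonal with entries $0$ or $1$. If $E_{kk}=0$, then $p_{z,k}=\lambda_k+G_k(z)$. If $E_{kk}=1$, then $k$ is an inequality index and $p_{z,k}=0$.

The remaining terms in (7) are $C^1$. Using $w_\epsilon$ to bound $V$ from below at time $s-\epsilon$, we obtain
$$D^-V\le-(1-\sigma\beta)M+\frac1\sigma(f+w)^Tr-\beta N+\Gamma\|w\|\|r\|+Z,\tag{12}$$
where $Z=-q^T\lambda'+\frac12\theta_z^T[(1-\sigma\beta)\hat q-E\lambda']$.

*Step 2: The constraint terms.* For an equation, $\hat q_k=q_k$. For an inequality, $\hat q_k\ge q_k$. Indeed, if $E_{kk}=1$, then $q_k\le0=\hat q_k$. If $E_{kk}=0$, convexity gives $\sigma q_k\le G_k(z)-G_k(x)\le\sigma\hat q_k$. Since $p_z,\lambda\in\mathcal K$, it follows that
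$$B:=p_z^T(\hat q-q)\ge0,\qquad\theta_z^T(\hat q-q)\le B.$$

Convexity also gives $\nabla G_k(x)^Tw\le q_k$ for each inequality with $p_k>0$. Hence $p^T\nabla G(x)^Tw\le p^Tq$. Moreover, $p_z^T\nabla G(z)^Tw=p_z^T\hat q$. Consequently,
$$M\ge\mu\|w\|^2+\frac{p_z^T\hat q-p^Tq}\sigma=\mu\|w\|^2+\|q\|^2+\frac B\sigma.\tag{13}$$

Write $\lambda'=\frac12(\theta_z+\zeta)$ with $\zeta=\eta-\sigma q$. Since $-\theta_z^TE(\theta_z+\zeta)\le\frac14\|\zeta\|^2$ and $\sigma\le1/4$,
$$Z\le\frac B2-\frac{\sigma\beta}2\theta_z^Tq-\frac12q^T\zeta+\frac{\|\zeta\|^2}{16}\le\frac B2-\frac{\sigma\beta}2\theta_z^Tq+\frac{\|q\|^2+\|\eta\|^2}2.\tag{14}$$

*Step 3: The projection terms.* By (1), $b_1:=\nu^Tr\ge0$. Since $f+w=-\nu-\delta-r$,
$$\frac1\sigma(f+w)^Tr\le-\frac{b_1}\sigma-\frac{\|r\|^2}{2\sigma}+\frac{\|\delta\|^2}{2\sigma}.\tag{15}$$
The same identity gives
$$N=b-b_1+(\delta+r)^Tw\ge b-b_1-\tfrac12\|w\|^2-\|r\|^2-\|\delta\|^2.$$
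By monotonicity, $I_\lambda(z,x)\le-\sigma f^Tw$, so also $N\ge V-\frac12\|w\|^2-\frac14\|\theta_z\|^2$. Averaging the two lower bounds yields
$$-\beta N\le-\frac\beta2(V+b)+\frac\beta8\|\theta_z\|^2+\frac\beta2\big(b_1+\|w\|^2+\|r\|^2+\|\delta\|^2\big).\tag{16}$$

*Step 4: Collecting terms.* Substitute (13)–(16) into (12). Use $1-\sigma\beta\ge15/16$, together with
$$\Gamma\|w\|\|r\|\le\frac\mu4\|w\|^2+\frac{\|r\|^2}{4\sigma}$$
and
$$\frac18\|\theta_z\|^2-\frac\sigma2\theta_z^Tq=\frac18\|\theta\|^2-\frac\sigma4\theta^Tq-\frac{3\sigma^2}8\|q\|^2\le\frac16\|\theta\|^2.$$
The resulting coefficients of $B$, $b_1$, and $\|q\|^2$ are negative. Those of $\|w\|^2$ and $\|r\|^2$ are at most $-\mu/2$, and those of $\|\delta\|^2$ and $\|\eta\|^2$ are at most $1/\sigma$. Since $\|v\|^2\le2\|w\|^2+2\|r\|^2$, inequality (11) follows. ∎

*Lemma 5:* Put $K=130\Gamma^2/\mu^2$ and $\tau_0=2K/\mu$. Let $\tau(s)\ge\tau_0$ be $C^1$ with $0\le\tau'\le1$, and define
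$$\mathcal E=\tau^2V+4\tau U+KR.$$
Then $\mathcal E\ge\frac12\tau^2V+KR$, and
$$D^-\mathcal E\le-\frac\mu8\tau^2\|v\|^2-\tau V-\|x-x^*\|^2+\frac{2\tau^2}\sigma\Delta^2+\frac{K^2R}{\tau^2}.\tag{17}$$
The last term may be omitted if $\eta\equiv0$.

*Proof:* The lower bound follows from (8) and $\tau\ge260/\mu$.

Apply Lemma 2 to the triangle $(x^*,x(s),x(s-\epsilon))$, and use $-f^Tv=b+\delta^Tv+\|v\|^2$. This gives
$$\begin{aligned}D^-U&\le-f^Tv-\tfrac12\theta^T(\theta+\eta)+\Gamma\|x-x^*\|\|v\|\\&\le b-\tfrac13\|\theta\|^2+\tfrac32\|v\|^2+\tfrac12\Delta^2+\Gamma\|x-x^*\|\|v\|.\end{aligned}$$
Since $\nabla R=2(\lambda-P_{\Lambda^*}(\lambda))$, (8) gives
$$R'\le-U-\tfrac\mu2\|x-x^*\|^2+\sqrt R\,\|\eta\|.$$
Use (11) with $\beta=8/\tau\le\mu/4$. The multiples of $b-\frac13\|\theta\|^2$ cancel, leaving
$$\begin{aligned}D^-\mathcal E\le{}&-\Big(\frac\mu4\tau^2-6\tau\Big)\|v\|^2-2\tau V-(K-4\tau')U-\frac{K\mu}2\|x-x^*\|^2\\&+4\tau\Gamma\|x-x^*\|\|v\|+\Big(\frac{\tau^2}\sigma+2\tau\Big)\Delta^2+K\sqrt R\,\|\eta\|.\end{aligned}$$
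Now $6\tau\le\mu\tau^2/16$, and $-(K-4\tau')U\le2KV/\mu\le\tau V$. Furthermore,
$$4\tau\Gamma\|x-x^*\|\|v\|\le\frac\mu{16}\tau^2\|v\|^2+\frac{64\Gamma^2}\mu\|x-x^*\|^2,\qquad K\sqrt R\,\|\eta\|\le\frac{K^2R}{\tau^2}+\tau^2\Delta^2.$$
Since $K\mu/2=65\Gamma^2/\mu$ and $1/\sigma\ge4$, these bounds prove (17). ∎

For a positive weight $W$, consider the condition
$$\int_0^SW^2\Delta^2ds\le C+\frac{\mu\sigma}{32}\int_0^SW^2\|v\|^2ds\quad\text{for all }S\ge0.\tag{18}$$

*Lemma 6:* The pair $(x,\lambda)$ tends to a solution of (2) in each of the following cases:

1) $\eta\equiv0$ and $\int_0^\infty\Delta^2ds<\infty$;
2) condition (18) holds for $W=\tau:=\tau_1+s$, with some $\tau_1\ge\tau_0$.

In case 2), moreover, $\int_0^\infty\tau^2\|v\|^2ds<\infty$ and $\|x-x^*\|^2+\|\theta\|=o(1/s)$.

*Proof:* In case 1), integrating (17) with $\tau\equiv\tau_0$ shows that $V$ is integrable. By (11) with $\beta=0$, $V$ has a limit, which must be zero.

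In case 2), (17), (18), and $KR\le\mathcal E$ give
$$\mathcal E(S)+\int_0^S\Big(\frac\mu{16}\tau^2\|v\|^2+\tau V\Big)ds\le C+\int_0^S\frac{K\mathcal E}{\tau^2}ds.$$
By Gronwall's inequality, $\mathcal E$ is bounded. Hence $R$ is bounded, and $\tau^2\|v\|^2$ and $\tau V$ are integrable. By (18), $\tau^2\Delta^2$ is integrable, and by the Cauchy–Schwarz inequality so is $\|\eta\|$.

Inequality (11) with $\beta=0$ yields $D^-(\tau^2V)\le2\tau V+\tau^2\Delta^2/\sigma$, so $\tau^2V$ has a limit. This limit is zero because $\tau V$ is integrable. From (8),
$$\|\theta\|\le2\sqrt V=o(1/s),\qquad\frac\mu2\|x-x^*\|^2\le\frac2\mu V+2\sqrt{VR}=o(1/s).\tag{19}$$

In both cases, $V\to0$ and $V+\|\eta\|$ is integrable. We finish with Opial's argument [20]. For each $\lambda^*\in\Lambda^*$, (8) gives
$$\big(\|\lambda-\lambda^*\|^2\big)'\le\frac2\mu V+\big(1+\|\lambda-\lambda^*\|^2\big)\|\eta\|.$$
Thus $\|\lambda-\lambda^*\|$ is bounded and has a limit. Every cluster point of $(x,\lambda)$ has $V=0$, so it solves (2). Hence $x\to x^*$. Choosing $\lambda^*$ to be a cluster point of $\lambda$ shows that $\lambda\to\lambda^*$. ∎

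We now return to the network. By Lemma 1, the rows of the transition matrix $\Phi(t',t)$ of $-\mathcal L$ tend to a common stochastic vector $\pi(t)^T$ as $t'\to\infty$. This is the continuous-time form of an absolute probability sequence; see [21]. The identity $\pi(0)^T=\pi(t)^T\Phi(t,0)$ shows that $\pi$ is absolutely continuous, with $\dot\pi^T=\pi^T\mathcal L$. For a weight-balanced graph, $\pi=\mathbf 1/n$. Define
$$Y=\sum_i\pi_iy_i,\quad\lambda=(Y,\omega_1,\dots,\omega_n),\quad e_x=\max_i\|\mathbf x_i-x\|,\quad e_y=\operatorname{osc}y.$$

*Lemma 7:* In the setting of Theorem 1 or 2, the pair $(x,\lambda)$, as a function of $s$, is a $C^1$ solution of (10) in $\Omega\times\mathcal K$. As functions of $t$,
$$e_x\le C\psi+\psi*(\alpha\|v\|),\qquad e_y\le C\psi+\tfrac12\psi*(\alpha\operatorname{osc}\phi).\tag{20}$$
In the setting of Theorem 1, $\eta\equiv0$. Whenever $e_x\le1+\operatorname{diam}\Omega$, and at all times if $h$ is affine,
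$$\Delta\le\Gamma e_x+(1+\sqrt n\,\ell)(e_y+\ell e_x).\tag{21}$$
At the same times, rule (B) gives $\operatorname{osc}\phi\le e_y+2\ell e_x$.

*Proof:* We have $\dot Y=\frac{\alpha_t}2\sum_i\pi_i\phi_i$. Put $\hat Y=P_{\mathcal K_0}(Y+h(x))$. Then (10) holds with the continuous perturbations
$$\delta_i=\nabla_{x_i}J_i(\mathbf x_i)-\nabla_{x_i}J_i(x)+\nabla h_i(x_i)(\hat y_i-\hat Y),\qquad\eta=\Big(\sum_i\pi_i\phi_i-(\hat Y-Y),\ 0\Big).$$
In the setting of Theorem 1, both $\sum_i\pi_i\phi_i$ and $\hat Y-Y$ equal $h(x)$, so $\eta=0$.

Since $\|y_i-Y\|\le e_y$, at the stated times we have $\|\delta_i\|\le\gamma e_x+\ell(e_y+\ell e_x)$. The map $(y,\xi)\mapsto P_{\mathcal K_0}(y+\xi)-y$ is $1$-Lipschitz in each argument. Under rule (B), this gives $\|\eta\|\le e_y+\ell e_x$ and the bound on $\operatorname{osc}\phi$. Inequality (21) follows.

For fixed $j$, the family $(x_{1j},\dots,x_{nj})$ solves the consensus system with matrix $-\mathcal L^j$ and input $\dot x_j$ in position $j$. By (3), its oscillation is at most $C\psi+\psi*\|\dot x_j\|$. Minkowski's inequality over $j$ gives the first bound in (20). The second follows from (3) applied to $-\mathcal L$. ∎

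Call a positive continuous weight *admissible* if $W(t)\le e^{\varrho(t-t')}W(t')$ for $t\ge t'$. Let $\tilde\psi(t)=C_0e^{-\varrho t}$, whose integral is $\kappa$. For admissible $W$ and $u\ge0$,
$$W\psi\le W(0)\tilde\psi,\qquad W\cdot(\psi*u)\le\tilde\psi*(Wu).\tag{22}$$
Since $\alpha$ is bounded and $ds=\alpha_t\,dt$, it follows from (20) and (22) that
$$\int_0^\infty W^2\|v\|^2ds<\infty\quad\Longrightarrow\quad We_x\in L^\infty\cap L^2(dt).\tag{23}$$

*Proof of Theorem 1:* Under rule (A), both $v$ and $\phi$ are bounded. Lemma 7 gives
$$e_x+e_y+\Delta\le C(\psi+\psi*\alpha).$$
Because $\alpha\in L^3$, the right-hand side belongs to $L^3$ and tends to zero. By Hölder's inequality, $\int\Delta^2ds=\int\Delta^2\alpha\,dt<\infty$. Case 1) of Lemma 6, together with $e_x,e_y\to0$, proves convergence.

For the rate, let $\tau=\tau_1+s$ with $\tau_1=\max\{\tau_0,\sup_t\alpha_t/\varrho\}$. Then $\tau$ and $\tau^{2/3}$ are admissible. By hypothesis, $\tau^{2/3}\alpha\in L^3$, so (22) gives $\tau^{2/3}\Delta\in L^3$. Hence
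$$\int_0^\infty\tau^2\Delta^2ds=\int_0^\infty(\tau^{2/3}\Delta)^2(\tau^{2/3}\alpha)\,dt<\infty.$$
Thus case 2) of Lemma 6 applies, and (23) gives $e_x=O(1/s)$. Together with (6), this proves $\operatorname{Err}=o(1/s)$. ∎

*Proof of Theorem 2:* Moving the time origin preserves the assumptions and changes $s$ only by a constant. We may therefore assume that $\alpha_t\le\alpha^*$ for all $t$. Since $\kappa\alpha^*\le1$ and $\|v\|\le\operatorname{diam}\Omega$, (20) gives $\limsup e_x\le\operatorname{diam}\Omega$. After a second shift, all the bounds of Lemma 7 hold for all $t$.

Let $W$ be admissible, and let $\|\cdot\|_2$ be the norm of $L^2((0,t_1),dt)$ for an arbitrary $t_1$. By (20), (22), and Young's convolution inequality,
$$\|We_x\|_2\le C+\kappa\|W\alpha v\|_2,\qquad\|We_y\|_2\le C+\frac{\kappa\alpha^*}2\big(\|We_y\|_2+2\ell\|We_x\|_2\big),$$
with $C$ independent of $t_1$. The second bound implies
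$$\|We_y\|_2\le C+2\ell\|We_x\|_2.\tag{24}$$
Then (21) gives $\|W\Delta\|_2\le C+H\kappa\|W\alpha v\|_2$. With $S=s(t_1)$, we conclude that
$$\int_0^SW^2\Delta^2ds\le\alpha^*\|W\Delta\|_2^2\le C+2(\alpha^*H\kappa)^2\int_0^SW^2\|v\|^2ds.$$
By (5), $2(\alpha^*H\kappa)^2=\mu\sigma/32$. Thus (18) holds for every admissible weight.

1) Since $\alpha^*\le\varrho$, the weight $W=\tau_0+s$ is admissible. Case 2) of Lemma 6 applies, and (23) gives $e_x=O(1/s)$. By (23) and (24), both $e_x$ and $e_y$ belong to $L^2(dt)$. Then (20) gives $e_y\to0$, since a convolution of two $L^2$ functions vanishes at infinity. This proves convergence and, by (6), the rate.

2) We first show that
$$R\le C\big(V+\|x-x^*\|^2\big)\quad\text{for all large }s.\tag{25}$$
The argument is of the kind used for degenerate KKT systems in [22]. By part 1), $\lambda$ is bounded, so $f(\cdot,\lambda)$ has a Lipschitz constant $L_f$ that is uniform along the solution. Let $\bar v=P_\Omega(x-f)-x$. By (1), $f^T\bar v\le-\|\bar v\|^2$. Taking $w=\bar v/(1+L_f)$ in (7) gives
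$$\|\bar v\|^2\le2(1+L_f)V.$$
In particular, $x+\bar v\to x^*$.

The vector $-f-\bar v$ is normal to $\Omega$ at $x+\bar v$. Since $\Omega$ is a polytope, it is also normal at $x^*$ once $s$ is large. Hence every vertex $u$ of $\Omega$ satisfies
$$(\Psi(x^*)+\nabla G(x^*)p)^T(u-x^*)\ge-C\big(\sqrt V+\|x-x^*\|\big).$$
Moreover, $p\in\mathcal K$. If $G_k(x^*)<0$, then $\lambda_k\to0$, so $p_k=0$ for large $s$. Thus $p$ violates the finite linear system defining $\Lambda^*$ by at most $C(\sqrt V+\|x-x^*\|)$.

By Hoffman's theorem [23], the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Since $\|p-\lambda\|\le2\sqrt V$, this proves (25).

Shift time so that (25) holds throughout. In Lemma 5, take $\tau$ constant and so large that $K^2R/\tau^2\le\frac12(V+\|x-x^*\|^2)$. By (8), $U\le2\sqrt{VR}$, so $\mathcal E\le C(V+\|x-x^*\|^2)$. Therefore, for some $c\in(0,1]$,
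$$D^-\mathcal E\le-2c\,\mathcal E-\frac\mu8\tau^2\|v\|^2+\frac{2\tau^2}\sigma\Delta^2.$$
The weight $W=e^{cs}$ is admissible. Multiply by $W^2$, integrate, and apply (18). This shows that $e^{2cs}\mathcal E$ is bounded and that $\int_0^\infty e^{2cs}\|v\|^2ds<\infty$. Hence $V$ and $R$ are $O(e^{-2cs})$. The inequalities in (19), together with (6) and (23), complete the proof. ∎

*Remark 2:* The bound $\alpha^*$ does not depend on the initial state, the private constraints, or the smoothness of a cost in the player's own action. It need not be known if $\alpha_t\to0$. For example, $\alpha_t=1/\ln(e+t)$ gives $\operatorname{Err}(t)=o(\ln t/t)$ under rule (B) for every game and graph satisfying Assumptions 1–3. Rule (B) also eliminates the factor $n$ discussed in [1, Remark 3]. The players still use a common gain.

*Remark 3:* Rule (A) cannot replace rule (B) in Theorem 2. If a solution with rule (A) and constant gain $\alpha$ converges, then $\dot y_i\to\frac{\alpha n}2h_i(x_i^*)$. This forces $h_i(x_i^*)=0$ for every $i$, which fails in general.

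## IV. Examples

*Example 1:* Let each $\Omega_i$ be the unit ball, let $(S_{ij})$ be any skew-symmetric matrix, and put
$$J_i=\tfrac12\|x_i\|^2+\|x_i\|^{3/2}+\sum_{j\ne i}S_{ij}x_i^Tx_j.$$
Assumption 2 holds with $\mu=1$. The pseudo-gradient is not Lipschitz near the origin, and the weak-coupling condition of [1] fails when $S$ is large. Theorem 2 applies to this game with any constraints satisfying Assumption 1.

*Example 2 (Proof of Theorem 3):* Let $m=3$, and choose an integer $k\ge1+1/\varepsilon$. Write $x_1=\xi=(\xi_1,\xi_2,\xi_3)$, and define
$$\Omega_1=\big\{\xi:\ \|\xi\|\le1,\ \ \xi_2,\xi_3\ge0,\ \ |\xi_1|\le\xi_2^{1/k}\xi_3^{1-1/k}\big\},$$
$$J_1=\tfrac12\|\xi-(1,0,-1)\|^2,\qquad g_1=\xi_1.$$
For $i\ge2$, let $\Omega_i$ be the unit ball, $J_i=\frac12\|x_i\|^2$, and $g_i=-1$. The shared equation requires the first coordinates of $x_2,\dots,x_n$ to sum to zero, and $h_1=0$.

Some interior point of $\Omega$ satisfies this equation and satisfies every inequality strictly. System (2) holds with $x^*=0$, $\omega_1^*=1$, and all other multipliers zero. Thus Assumptions 1 and 2 hold. The dynamics of $(\xi,\omega_1)$ do not depend on the network or on the rule.

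Let $Q(z)=P_{\Omega_1}((z,0,-1))$. For small $\rho>0$, define a point $\xi$ with positive coordinates and a number $z$ by
$$\xi_2=\sqrt{\rho/k},\quad\xi_3(1+\xi_3)=(1-1/k)\rho,\quad\xi_1=\xi_2^{1/k}\xi_3^{1-1/k},\quad z=\xi_1+\rho/\xi_1.$$
Then $(z,0,-1)-\xi$ is $\rho/\xi_1$ times the gradient of the convex function $\xi_1-\xi_2^{1/k}\xi_3^{1-1/k}$. This function vanishes at $\xi$ and is nonpositive on $\Omega_1$, so $Q(z)=\xi$.

As $\rho\downarrow0$, the number $z$ depends continuously on $\rho$ and has exact order $\rho^{1/(2k)}$, while $\xi_1$ has exact order $\rho^{1-1/(2k)}$. Hence there are $z_0,c_1,C_1>0$ such that
$$c_1z^{2k-1}\le Q_1(z)\le C_1z^{2k-1},\qquad Q_2(z)\ge c_1z^k\qquad(0<z\le z_0).\tag{26}$$

Put $u=1-\omega_1$. While $\omega_1+\xi_1>0$, the equations of player 1 in the variable $s$ are
$$\xi'=-\xi+Q(u-\xi_1),\qquad u'=-\xi_1/2.$$
Start from $\xi=0$ and $u=u_0$, where $0<u_0<\min\{1,z_0\}$ and $4kC_1u_0^{2k-2}\le1$. Consider the region
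$$0<u\le u_0,\qquad0\le\xi_1\le2C_1u^{2k-1}.$$
In this region, $\omega_1+\xi_1>0$, $u/2\le u-\xi_1\le u$, and $-C_1u^{2k-1}\le u'\le0$. On the boundary $\xi_1=0$ we have $\xi_1'>0$. On the boundary $\xi_1=2C_1u^{2k-1}$,
$$(\xi_1-2C_1u^{2k-1})'\le-C_1u^{2k-1}+2(2k-1)C_1^2u^{4k-3}<0.$$
The solution therefore stays in the region, and $u(s)\ge c(1+s)^{-1/(2k-2)}$.

Since $u$ is nonincreasing, variation of constants and (26) give $\xi_1(s)\ge c\,u(s)^{2k-1}$ and $\xi_2(s)\ge c\,u(s)^k$ for $s\ge1$. Consequently,
$$\|P_{\mathcal K}(G(x))\|\ge\xi_1\ge c\,s^{-1-\frac1{2k-2}},\qquad\|x-x^*\|^2\ge\xi_2^2\ge c\,s^{-1-\frac1{k-1}}.$$
Because $1/(k-1)\le\varepsilon$, Theorem 3 follows. ∎

All gradients in this example are Lipschitz. It therefore also shows that the polytope hypothesis in part 2) of Theorem 2 cannot simply be dropped.

## V. Conclusion

The weak-coupling condition in the convergence theorem of [1] is unnecessary. Lipschitz dependence on the opponents' actions bounds the circulation of the pseudo-gradient, and this bound supports a Lyapunov analysis without own-action smoothness. Under Assumptions 1–3, the modified multiplier rule with a small constant gain makes the squared error and the constraint violation $o(1/t)$. The exponent is exact for these dynamics; we claim no lower bound for other algorithms. Extending the analysis to nonseparable shared constraints and to discrete time is left for future work.

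## References

[1] K. Lu, G. Jing, and L. Wang, "Distributed algorithms for searching generalized Nash equilibrium of noncooperative games," *IEEE Trans. Cybern.*, vol. 49, no. 6, pp. 2362–2371, 2019.

[2] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, pp. 177–211, 2010.

[3] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, no. 9, pp. 4811–4818, 2017.

[4] L. Pavel, "Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach," *IEEE Trans. Autom. Control*, vol. 65, no. 4, pp. 1584–1597, 2020.

[5] M. Bianchi, G. Belgioioso, and S. Grammatico, "Fast generalized Nash equilibrium seeking under partial-decision information," *Automatica*, vol. 136, 2022.

[6] M. Bianchi and S. Grammatico, "Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents," *Automatica*, vol. 129, 2021.

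[7] W. Li, L. Pavel, P. J. Antsaklis, and H. Lin, "On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking," arXiv:2611.34757, 2026.

[8] G. Belgioioso, A. Nedić, and S. Grammatico, "Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks," *IEEE Trans. Autom. Control*, vol. 66, no. 5, pp. 2061–2075, 2021.

[9] C. Sun and G. Hu, "Distributed generalized Nash equilibrium seeking for monotone generalized noncooperative games by a regularized penalized dynamical system," *IEEE Trans. Cybern.*, 2021, doi: 10.1109/TCYB.2021.3087663.

[10] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial decision information: Monotonicity, smoothness and proximal-point algorithms," in *Proc. 61st IEEE Conf. Decis. Control*, 2022.

[11] M. Meng and X. Li, "Linear last-iterate convergence for continuous games with coupled inequality constraints," arXiv:2207.13924, 2022.

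[12] M. Bianchi, E. Benenati, and S. Grammatico, "Linear convergence in time-varying generalized Nash equilibrium problems," arXiv:2304.09593, 2023.

[13] T. Tatarenko, P. Latafat, and A. Bemporad, "A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints," arXiv:2611.10172, 2026.

[14] L. Mudrik, I. Kaminer, S. Kragelund, and A. H. Clark, "Prescribed-time distributed generalized Nash equilibrium seeking," arXiv:2603.16865, 2026.

[15] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Math. Program.*, vol. 53, pp. 99–110, 1992.

[16] A. von Heusinger and C. Kanzow, "Optimization reformulations of the generalized Nash equilibrium problem using Nikaido–Isoda-type functions," *Comput. Optim. Appl.*, vol. 43, pp. 353–377, 2009.

[17] R. T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization," *Math. Program.*, vol. 5, pp. 354–373, 1973.

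[18] H. Brezis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*. Amsterdam, The Netherlands: North-Holland, 1973.

[19] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. 43rd IEEE Conf. Decis. Control*, 2004, pp. 3998–4003.

[20] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bull. Amer. Math. Soc.*, vol. 73, pp. 591–597, 1967.

[21] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, vol. 59, no. 2, pp. 437–448, 2014.

[22] W. W. Hager and M. S. Gowda, "Stability in the presence of degeneracy and error estimation," *Math. Program.*, vol. 85, pp. 181–192, 1999.

[23] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.
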